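# The Value of Interaction in Collaborative Training of Support Vector Machines with Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many rounds of queries are needed to train a linear support vector machine on data held by several owners, each of whom requires pure differential privacy. The number $d\ge2$ of bounded features and the number $N\ge2$ of owners are fixed, and the datasets have comparable sizes with $n$ records in total. For a common privacy budget $\epsilon\in[1/n,1]$, we prove that every protocol with $T$ synchronous rounds has worst-case excess training cost at least $(n\epsilon)^{-2+2\gamma^T}$ up to logarithmic factors, where $\gamma=(d-1)/(2d)$. The queries and responses may be arbitrary. A computationally inefficient protocol attains this rate when the records are not concentrated near the optimal margin, a condition that the hard instances also satisfy. For unequal budgets, we obtain matching bounds in terms of the two most conservative owners. It follows that no fixed number of rounds yields the inverse-square law that Wu, Farokhi, Smith, and Kaafar observed experimentally. For a constant budget, reaching that law up to logarithmic factors takes $\Theta(\log\log n)$ rounds, with or without the margin condition.

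## I. Introduction

### A. Motivation and Contributions

Institutions that cannot pool their records can still train a joint model by giving differentially-private (DP) responses to a learner. Before they do so, they must agree on their privacy budgets and on the number of rounds $T$. They would like to know in advance what these choices will cost.

Wu, Farokhi, Smith, and Kaafar [1] proposed such a forecast. For smooth, strongly convex costs and large $T$, their Theorem 2 gives an excess training cost of order $n^{-2}\sum_\ell\epsilon_\ell^{-2}$. The support vector machine (SVM) has a non-smooth cost, for which their Theorem 3 gives only the square root of this quantity. Yet their SVM experiments, run with $T$ fixed, follow the inverse-square law. This raises the question of how far the SVM bound can be improved for a given $T$.

We answer this question for arbitrary protocols. Order the budgets as $\epsilon_1\le\dots\le\epsilon_N$, and put

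$$
\gamma=\frac{d-1}{2d},\qquad a_T=(1-\gamma)\!\!\sum_{\substack{0\le j<T\\ j\text{ even}}}\!\!\gamma^j,\qquad b_T=(1-\gamma)\!\!\sum_{\substack{0\le j<T\\ j\text{ odd}}}\!\!\gamma^j ,
$$

so that $a_T+b_T=1-\gamma^T$. Under the assumptions of Section II, the optimal excess cost is, up to logarithmic factors,

$$
\Psi_T:=\frac1{n^2}\sum_{\ell}\frac1{\epsilon_\ell^2}+\frac{1}{(n\epsilon_1)^{2a_T}(n\epsilon_2)^{2b_T}}. \tag{1}
$$

The first term is the forecast of [1]. The second is the price of having only $T$ rounds.

The reason is geometric. Each record puts a kink in the cost along a hyperplane. If $k$ kinks cross the region in which the optimum is known to lie, an owner with a constant budget can describe its gradient throughout that region with error about $k^\gamma$. This confines the optimum to a region crossed by about $k^\gamma$ kinks. The main work is to prove that no protocol can run ahead of this recursion.

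This paper makes the following contributions, for fixed $d,N\ge2$ and datasets of comparable sizes:

- We prove that (1) is a lower bound, up to logarithmic factors, for every $T$-round private protocol. Message length and local computation are unrestricted; see Theorem 2.
- We attain (1), up to logarithmic factors, under a margin condition that the hard instances satisfy; see Theorem 3.
- For a common constant budget, we show that the inverse-square law takes $(1+o(1))\ln\ln n/\ln(1/\gamma)$ rounds under the margin condition, and $\Theta(\log\log n)$ rounds on arbitrary data; see Theorem 4 and Corollary 1.

### B. Related Work

**Private and Collaborative Convex Learning.** Private SVMs with a trusted curator were studied in [2], [3]. In that model, the inverse-square law holds up to logarithms without smoothness and is optimal [4]. Statistical risk with an untrusted server is studied in [5], [6]. The lower bound in [6] allows several rounds but uses fresh samples in each. A multi-round SVM estimator without privacy appears in [7].

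**Lower Bounds on Interaction.** Limits of non-interactive, locally private optimization are proved in [8], [9]. The multi-round bounds for convex optimization in [8], [10] restrict the oracle or the form of the updates. Pointer chasing [11] separates rounds in the local model [12], for a problem designed for that purpose. Our construction borrows its alternation between two parties. We also use two observations of McGregor et al. [13]: given a private transcript, independent inputs remain independent, and each record remains unpredictable.

**Private Range Counting.** The number $\gamma$ is the discrepancy exponent of halfspaces. Muthukrishnan and Nikolov [14] showed that it governs halfspace counting on a public point set under approximate DP. Theirs is the closest earlier result, and it suggests the case $T=1$. Our finite-difference argument follows an idea of Chazelle, Matoušek, and Sharir [15]. Fitzsimons [16] and Zou [17] obtained square-root error for pure-DP query release from sequences of multiplicative-weights updates [18]. Our algorithms use a variant of that guarantee, which we prove directly.

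To our knowledge, no earlier work determines the accuracy of private SVM training as a function of $T$, or shows that $T$ must grow with $n$ in fixed dimension.

### C. Paper Organization

Section II describes the model and the algorithms. Section III states the performance bounds, and Section IV applies them to scenarios of collaboration. Section V concludes. The proofs are in the appendices.

## II. SVM Training on Distributed Private Data with $T$ Rounds of DP Queries

### A. Setup

Owner $\ell\in\{1,\dots,N\}$ holds a list $\mathcal D_\ell$ of $n_\ell$ records $(x,y)\in\mathbb R^d\times\{\pm1\}$, and $n=\sum_\ell n_\ell$. Records carry distinct identifiers, so the datasets do not overlap even if feature values repeat. Write $z=y[x^\top\;1]^\top$. The fitness cost is that of the linear SVM in [1]:

$$
f(\theta)=\frac12\|\theta\|^2+\frac1n\sum_{\text{records}}(1-\langle z,\theta\rangle)_+,\qquad\theta\in\mathbb R^{d+1}.
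$$

Its minimizer is $\theta^*$. Unmarked norms are Euclidean, $B(v,r)$ is a closed ball, and $\Lambda:=\ln n$.

**Assumption 1.** The integers $d,N\ge2$ are fixed. Inputs range over $\|x\|\le8$. Each $n_\ell$ is even and at least $n/(2N)$. The budgets satisfy $1/n\le\epsilon_1\le\dots\le\epsilon_N\le1$.

Assumption 1 is in force throughout. Constants $C,c>0$ depend only on $d$ and $N$, and $n$ is larger than such a constant. In particular, no constant depends on $T$ or on the budgets.

**Definition 1 (Private $T$-round protocol).** In each of $T$ rounds, the learner sends arbitrary queries, which may include all earlier responses. The owners respond simultaneously, using their own data and independent private coins. The *transcript* consists of the learner's coins and all responses, and the output $\hat\theta$ is a function of it. The protocol is *private* if, for every $\ell$, replacing one record of $\mathcal D_\ell$ changes the probability of any set of transcripts by a factor of at most $e^{\epsilon_\ell}$.

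The gradient-query algorithms of [1] are protocols of this kind.

**Assumption 2 (Margin condition).** For every $\ell$ and $r\ge0$, at most $(nr+1/\epsilon_\ell)\Lambda^3$ records of $\mathcal D_\ell$ satisfy $|1-\langle z,\theta^*\rangle|\le r$.

This is a finite-sample form of having bounded density near the optimal margin. It is used only for accuracy. Privacy is always required on all datasets.

### B. Algorithms

The owners use two release mechanisms. The input of each is a weight vector $H\in[0,n]^{\mathcal U}$ on a public set with $|\mathcal U|\le n^C$. Here, $\epsilon$-DP refers to inputs at $\ell_1$-distance at most $2$, and $\epsilon\le1$.

**Lemma 1.** *Suppose that a list of at most $n^C$ tests $\sigma:\mathcal U\to[-1,1]$ is fixed for each $q\in[1/|\mathcal U|,2n]^{\mathcal U}$. There is an $\epsilon$-DP mechanism that outputs such a $q$ with the following guarantee. With probability at least $1-n^{-10}$, every test in the list of $q$ satisfies*

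$$
|\langle\sigma,H-q\rangle|\le2\sqrt{\alpha\langle|\sigma|,q\rangle}+3\alpha,\qquad\alpha=C\Lambda^2/\epsilon .
$$

*For nonnegative tests, this implies $\langle\sigma,q\rangle\le2\langle\sigma,H\rangle+10\alpha$.*

**Lemma 2.** *If $\mathcal U\subset\mathbb R^d$, there is an $\epsilon$-DP mechanism that, with probability at least $1-2n^{-10}$, estimates the $H$-weight of every halfspace within $C\Lambda^3\epsilon^{-1}(1+\epsilon\|H\|_1)^\gamma$.*

*Proof.* See Appendix A. ∎

Both algorithms first round the inputs towards zero, onto the grid $\mathcal U=(n^{-3}\mathbb Z)^d\cap B(0,8)$. Let $F_\ell$ be the sum of the hinge losses of owner $\ell$ after rounding. We use the convention $\nabla F_\ell(\theta)=-\sum z\,\mathbf 1\{\langle z,\theta\rangle<1\}$, and note that $\|z\|\le9$.

In Algorithm 1, each owner locates the optimum using its own exact cost and the published surrogates of the others. It then publishes a better surrogate near that location. The radii and error levels are the public numbers

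$$
E_{\ell,0}=9n,\qquad nR_{\ell,t}=2\sum_{j\ne\ell}E_{j,t-1}+\frac{\Lambda^2}{\epsilon_\ell},\qquad E_{\ell,t}=\Lambda^6\epsilon_\ell^{\gamma-1}(nR_{\ell,t})^\gamma. \tag{2}
$$

**Algorithm 1: Training with local surrogates.** Replace $T$ by $\min\{T,\lceil\log_2\Lambda\rceil\}$. Set $\tilde F_{\ell,0}=0$ and $B_{\ell,0}=B(0,2)$. In round $t$, owner $\ell$ performs the following steps, spending $\epsilon_\ell/(3T)$ on each of the first three.

1. Minimize $\frac n2\|\theta\|^2+F_\ell+\sum_{j\ne\ell}\tilde F_{j,t-1}$ over $\bigcap_{j\ne\ell}B_{j,t-1}$, and add Laplace noise to the minimizer. Publish the ball $B_{\ell,t}$ with this center and radius $R_{\ell,t}$.
2. Call a record *crossing* if the hyperplane $\langle z,\theta\rangle=1$ meets $B_{\ell,t}$. All other records have constant gradients on the ball. Release the sum of those gradients with Laplace noise.
3. For each label, coordinate $k$, and sign, give each crossing record of that label the weight $(\pm z_k)_+/9$, and apply Lemma 2. Split the budget equally among these calls.
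4. Steps 2 and 3 estimate $\nabla F_\ell$ throughout $B_{\ell,t}$. Publish as $\tilde F_{\ell,t}$ a sum of $n_\ell$ hinge losses with grid inputs whose gradient is within $E_{\ell,t}/2$ of this estimate on the ball. Take the first in a fixed order, or zero if there is none.

The learner outputs the minimizer of $\frac n2\|\theta\|^2+\sum_\ell\tilde F_{\ell,T}$ over $B(0,2)\cap\bigcap_\ell B_{\ell,T}$. A minimizer over an empty set is taken to be $0$.

Algorithm 2 converges more slowly, but it does not need Assumption 2.

**Algorithm 2: Training with shrinking sublevel sets.** Replace $T$ by $\min\{T,\lceil4\ln\Lambda\rceil\}$. Set $\Theta_0=B(0,2)$ and $\Delta_t=\Lambda^4\epsilon_1^{-1}(n\epsilon_1)^{(3/4)^t}$. Round $t$ proceeds as follows.

1. The learner announces $\Theta_{t-1}$ and its centroid $\bar\theta$, taken within its affine hull. Let $\omega_z(\theta)\ge0$ be the hinge loss of $z$ minus its linearization at $\bar\theta$.
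2. Owner $\ell$ releases $\nabla F_\ell(\bar\theta)$ with Laplace noise, as $\tilde g_\ell$. It also applies Lemma 1 to its histogram of records and releases the output $q_\ell$. The tests are $z\mapsto\min\{1,n\omega_z(\theta)/(27\Delta_{t-1})\}$, for $\theta$ in an $(n^3|\mathcal U|)^{-1}$-net of $\Theta_{t-1}$. Each release spends $\epsilon_\ell/(2T)$.
3. The learner forms $\tilde F(\theta)=\frac n2\|\theta\|^2+\sum_\ell\big[\langle\tilde g_\ell,\theta\rangle+\sum_zq_\ell(z)\omega_z(\theta)\big]$ and sets
$$\Theta_t=\Big\{\theta\in\Theta_{t-1}:\tilde F(\theta)\le\min_{\Theta_{t-1}}\tilde F+\Delta_t^2/(2n)\Big\}.$$

The learner outputs any point of $\Theta_T$.

**Theorem 1.** *Algorithms 1 and 2 are private $T$-round protocols.*

*Proof.* See Appendix A. ∎

## III. Predicting the Best Achievable Performance

The main result limits all protocols.

**Theorem 2.** *Under Assumption 1, for every $T\ge1$ and every private $T$-round protocol, there are datasets satisfying Assumption 2 on which*

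$$
\mathbb E\{f(\hat\theta)\}-f(\theta^*)\ \ge\ \tfrac12\mathbb E\{\|\hat\theta-\theta^*\|^2\}\ \ge\ \Lambda^{-C}\,\Psi_T .
$$

*Proof.* See Appendix B. ∎

The exponents in this bound are optimal on that class of datasets.

**Theorem 3.** *Under Assumptions 1 and 2, Algorithm 1 satisfies*

$$
\mathbb E\{f(\hat\theta)\}-f(\theta^*)\le\Lambda^{C}\,\Psi_T .
$$

*For $T=1$, Assumption 2 is not needed.*

*Proof.* See Appendix C. ∎

On arbitrary data, the exponent still approaches $-2$ geometrically.

**Theorem 4.** *Under Assumption 1, Algorithm 2 satisfies*

$$
\mathbb E\{f(\hat\theta)\}-f(\theta^*)\le C\Lambda^{8}(n\epsilon_1)^{-2+2(3/4)^T}.
$$

*Proof.* See Appendix D. ∎

**Corollary 1.** *Under Assumption 1, fix a common budget $\epsilon\in(0,1]$ and a sufficiently large constant $A$. Consider the least $T$ for which some private protocol has worst-case expected excess cost at most $\Lambda^A/(n\epsilon)^2$. On datasets satisfying Assumption 2, it is*

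$$
(1+o(1))\frac{\ln\ln n}{\ln\big(2d/(d-1)\big)}.
$$

*On arbitrary datasets, it is $\Theta(\log\log n)$.*

*Proof.* Theorem 2 forces $(n\epsilon)^{2\gamma^T}\le\Lambda^{A+C}$, so $\gamma^T=O(\ln\Lambda/\Lambda)$. Conversely, Theorem 3 suffices once $\gamma^T\le1/\Lambda$, and Theorem 4 suffices once $(3/4)^T\le1/\Lambda$. ∎

## IV. Scenarios of Collaboration

The statements in this section follow from (1). They hold under Assumptions 1 and 2, up to logarithmic factors.

### A. Equal Budgets

The optimal excess cost is $(n\epsilon)^{-s}$ with $s=2-2\gamma^T$. The following table lists $s$, which may be compared with $s=1$ in [1, Theorem 3].

| Features | $T=1$ | $T=2$ | $T=3$ |
|---|---|---|---|
| $d=2$ | $3/2$ | $15/8$ | $63/32$ |
| $d=3$ | $4/3$ | $16/9$ | $52/27$ |
| limit as $d\to\infty$ | $1$ | $3/2$ | $7/4$ |

A single round already gives $s=1+1/d$, and no fixed number of rounds gives $s=2$. This agrees with the experiments in [1], because the gap $2\gamma^T$ is negligible at their value $T=100$. The effect does not arise for least squares, the other model tested in [1]. That cost is determined by finitely many sums, all of which can be released in one round.

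### B. Unequal Budgets

Two rounds attain the forecast of [1] exactly when $n\epsilon_1\le(n\epsilon_2)^{1-\gamma}$. Thus a single very conservative owner does not create a need for many rounds. That owner can wait for the others to describe their costs and then spend its budget in the right place. Prolonged interaction is needed when the two most conservative owners have similar budgets.

## V. Discussions, Conclusions, and Future Research

Under a margin condition, we determined the optimal excess cost of collaborative private SVM training up to logarithmic factors, for every number of rounds. Without privacy, one round suffices, so the need for interaction is caused entirely by privacy. The results are asymptotic and have large logarithmic factors. Like those of [1], they concern training cost rather than population risk. Several questions remain open:

- For $T\ge2$ and arbitrary data, we have not determined the exact exponent. It lies between those of Theorems 2 and 4.
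- Lemma 1 samples from a distribution for which we give no efficient sampler.
- The lower bound uses pure privacy and fixed $d$ and $N$. Approximate privacy and growing dimension need further arguments.

## Appendix A: Proofs of Lemmas 1 and 2 and Theorem 1

**Proof of Lemma 1.** Close the lists under negation and pad them to a common length $M\le n^C$. At a state $q$, move number $k$ takes the $k$th test $\sigma$ in the list of $q$. It replaces $q$ by $qe^{s\sigma}$, clipped coordinatewise to $[1/|\mathcal U|,2n]$, where $s=\min\{1,\sqrt{\alpha/\langle|\sigma|,q\rangle}\}$. Starting from a fixed state, each finite word $\mathsf w$ of moves defines a state $q_{\mathsf w}$.

Put $H'=H+1/|\mathcal U|$ and

$$
L(q)=\sum_x\big[H'(x)\ln q(x)-q(x)\big],\qquad\lambda=\frac{\epsilon}{4\ln(2n|\mathcal U|)}.
$$

Sample $\mathsf w$ with probability proportional to $(2M)^{-|\mathsf w|}e^{\lambda L(q_{\mathsf w})}$, and output $q_{\mathsf w}$. The normalizing sum is finite because $L$ is bounded. The sensitivity of $L$ is at most $2\ln(2n|\mathcal U|)$, so this exponential mechanism [19] is $\epsilon$-DP.

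If move $k$ increases $L(q_{\mathsf w})$ by more than $\alpha$, then $\mathbb P\{\mathsf w\}\le2Me^{-\lambda\alpha}\mathbb P\{\mathsf wk\}$. Distinct words have distinct extensions. Hence some move has such a gain with probability at most $2Me^{-\lambda\alpha}\le n^{-10}$.

Clipping cannot decrease $L$, because each summand is concave and is maximized at $H'(x)\in[1/|\mathcal U|,2n]$. Since $e^u\le1+u+u^2$ for $|u|\le1$, the gain of a move is at least

$$
s\langle\sigma,H'-q\rangle-s^2\langle|\sigma|,q\rangle .
$$

If this is at most $\alpha$, then $\langle\sigma,H'-q\rangle\le2\sqrt{\alpha\langle|\sigma|,q\rangle}+2\alpha$. The first claim follows because $\|H'-H\|_1=1\le\alpha$. The second follows from $2\sqrt{\alpha u}\le u/2+2\alpha$. ∎

**Proof of Lemma 2.** We use two classical results, noting that $1-1/d=2\gamma$.

- For $1\le J\le|P|$, a finite set $P\subset\mathbb R^d$ can be partitioned into at most $CJ$ classes of size at most $C|P|/J$, such that each halfspace splits at most $CJ^{2\gamma}$ classes [20]. This extends to multisets by slightly perturbing coincident points.
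- Any $J$ points in $\mathbb R^d$ can be ordered so that the points in each halfspace form at most $CJ^{2\gamma}$ intervals [21].

For a state $q$, let $P$ contain $\lceil|\mathcal U|q(x)\rceil$ copies of each $x$, so that $|P|\le2|\mathcal U|\|q\|_1$. Partition $P$ with $J=\lceil\epsilon\|q\|_1\rceil$, and choose a representative in each class. Let $\pi_q(x,\cdot)$ be the law of the representative of a uniformly random copy of $x$.

The tests of $q$ are the constant $1$ and the functions $\sigma_R(x)=\mathbf 1_R(x)-\pi_q(x,R)$. Here $R$ ranges over the at most $n^C$ subsets of $\mathcal U$ cut out by halfspaces. Only copies in split classes contribute to $\sigma_R$, so

$$
\langle|\sigma_R|,q\rangle\le CJ^{2\gamma}\|q\|_1/J\le CJ^{2\gamma}/\epsilon .
$$

Apply Lemma 1 with budget $\epsilon/2$. On its success event, $\langle\sigma_R,q\rangle$ estimates $\langle\sigma_R,H\rangle$ within $C\Lambda^2J^\gamma/\epsilon$. The constant test gives $J\le C\Lambda^2(1+\epsilon\|H\|_1)$.

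Now $H(R)=\langle\sigma_R,H\rangle+(H\pi_q)(R)$. Given $q$, the vector $H\pi_q$ has $\ell_1$-sensitivity at most $2$ and is supported on at most $CJ$ public points. Order these points as above. Release the sums over all dyadic intervals with Laplace noise of scale $C\Lambda/\epsilon$, as in [22]. This release is $\epsilon/2$-DP.

Each $(H\pi_q)(R)$ is a sum of at most $CJ^{2\gamma}\Lambda$ dyadic sums. Bernstein's inequality and a union bound give error at most $C\Lambda^2J^\gamma/\epsilon$ for all $R$, with probability at least $1-n^{-10}$. Substituting the bound on $J$ proves the lemma. ∎

**Proof of Theorem 1.** Fix the earlier messages. Step 1 of Algorithm 1 minimizes an $n$-strongly convex function over a public convex set. Replacing one record changes this function by an $18$-Lipschitz function, so it moves the minimizer by at most $18/n$. This is output perturbation [2].

Given the published ball, whether a record is crossing depends only on that record. Thus, in both algorithms, every gradient sum has sensitivity at most $C$, and every weight vector has $\ell_1$-sensitivity at most $2$. All other steps are post-processing. Basic composition gives the total budget $\epsilon_\ell$. ∎

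## Appendix B: Proof of Theorem 2

The first inequality is strong convexity. For the second, we build a random instance with levels $0,\dots,T$, held alternately by owners 1 and 2. Each level displaces the optimum by an amount that depends on where the earlier levels have put it. We show that, after round $t$, the displacement due to level $t$ is still spread out.

### 1) Pairs and the first term

All records come in *pairs* $(x,+1),(-x,-1)$, which we identify with $x$. There are $m=n/2$ pairs. The cost is then even in the intercept, so $\theta^*=(w^*,0)$, where $w^*$ minimizes

$$
\frac12\|w\|^2+\frac1m\sum_{\text{pairs}}(1-\langle x,w\rangle)_+ . \tag{3}
$$

Put $w_0=(1/2,0,\dots,0)$. If all pairs equal $w_0$, then $w^*=w_0$. Replacing $k=\lceil1/(4N\epsilon_1)\rceil\le n_1/2$ pairs of owner 1 by $0$ gives $w^*=(1-k/m)w_0$. Both instances satisfy Assumption 2, because every record has $1-\langle z,\theta^*\rangle\ge3/4$. Their transcript laws are within a factor $e^3$ of each other. Hence one of them has $\mathbb E\|\hat\theta-\theta^*\|^2\ge c/(n\epsilon_1)^2$.

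Let $o_0,\dots,o_T$ alternate between owners 1 and 2, with $o_T=1$. Set

$$
\eta_t=\epsilon_{o_t},\qquad K_0=n,\qquad K_t=\eta_t^{\gamma-1}K_{t-1}^\gamma .
$$

The second term of (1) is $(K_T/n)^2$. If $\epsilon_1K_T<\Lambda^{20}$, the preceding bound proves the theorem. We therefore assume $\epsilon_1K_T\ge\Lambda^{20}$.

Since $\epsilon_1K_t\le(\epsilon_1K_{t-1})^\gamma$, we then have $\epsilon_1K_t\ge\Lambda^{20}$ for all $t\le T$. Also $\Lambda^{20}\le n^{\gamma^T}$, which gives $T\le\log_2\Lambda$.

Put $\nu=\Lambda^{-3}$ and $r_0=m/\Lambda$. For $t\ge1$, define

$$
\kappa_t=\nu\eta_tr_{t-1},\qquad h_t=r_{t-1}\kappa_t^{-1/d},\qquad S_t=\nu\eta_th_t=\kappa_t^{2\gamma},\qquad r_t=\frac{\sqrt{S_t}}{\eta_t\Lambda^2}.
$$

For $t\ge0$, put $\rho_t=\sqrt{\Lambda r_t}$. Level $t$ will consist of slabs with width of order $h_t$. About $\kappa_t$ of them meet a ball of radius $r_{t-1}$, and about $S_t$ of them contain a given point.

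Induction gives $r_t\ge K_t\Lambda^{-7}$, because $10\gamma+2\le7$. It follows that

$$
r_t\ge\Lambda^{13}/\epsilon_1,\qquad\kappa_t\ge S_t\ge\Lambda^5,\qquad\Lambda\rho_{t-1}\le h_t\le r_{t-1}\le m/\Lambda . \tag{4}
$$

The lower bound on $h_t$ uses $\kappa_t^{-1/d}\ge\kappa_t^{-1/2}$.

### 2) The hyperplanes

Define

$$
\psi(\tau)=\sum_{a=0}^{d+1}(-1)^a\binom{d+1}{a}\mathbf 1\{|\tau-4a|\le1\}.
$$

This function equals $1$ on $[-1,1]$, and the rest of its support lies in $[3,C]$.

**Lemma 3.** *Fix $t\ge1$, write $r=r_{t-1}$, and omit the other subscripts $t$. There are $k=\lceil\nu\eta m\rceil$ unit vectors $u_i$ with first coordinate at least $1/2$, and offsets $|\beta_i|\le m/10$, with the following properties. Here $\tau_i(v)=(\langle u_i,v\rangle-\beta_i)/h$.*

*(a) For all $v\in\mathbb R^d$, $b\in\mathbb R$, and $a\ge0$, at most $C(\nu\eta a+\Lambda)$ indices satisfy $|\langle u_i,v\rangle-\beta_i-b|\le a$.*

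*(b) If $\|v\|\le m/20$, then $\sum_{i:|\tau_i(v)|\le1}u_iu_i^\top\succeq cS\,\mathrm{Id}$.*

*(c) For any vectors $\xi_i$ with $\|\xi_i\|\le1$, the average of $\|\sum_i\psi(\tau_i(v))\xi_i\|^2$ over any ball of radius $r$ is at most $CS\Lambda$.*

*Proof.* Draw the $(u_i,\beta_i)$ independently and uniformly from the permitted set. Consider the ranges

$$
\{(u,\beta):\|u-u'\|\le\phi,\ |\langle u,v\rangle-\beta-b|\le a\}.
$$

Each is an intersection of three halfspaces, so the family has bounded VC dimension. The relative Vapnik–Chervonenkis inequality [23, Section 5.1] implies that, with positive probability, every range of probability $P$ contains between $kP/2-C\Lambda$ and $2kP+C\Lambda$ sample points. Fix such a sample. A range has $P\le C\phi^{d-1}a/m$, and taking $\phi=2$ proves (a).

For (b), fix small caps around $d$ linearly independent directions in the interior of the permitted set. Each cap contains at least $cS-C\Lambda\ge cS/2$ of the $u_i$ with $|\tau_i(v)|\le1$. Any choice of one vector from each cap has $\sum uu^\top\succeq c\,\mathrm{Id}$, which proves (b).

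For (c), let the ball be $B(\bar v,r)$. Choose a smooth $\chi:\mathbb R^d\to[0,1]$ that equals $1$ on this ball, vanishes outside $B(\bar v,2r)$, and has derivatives of order $d+1$ bounded by $Cr^{-d-1}$. Put

$$
\Gamma_{ii'}=r^{-d}\int\chi(v)\psi(\tau_i(v))\psi(\tau_{i'}(v))\,dv .
$$

The average in (c) is at most $C\sum_{i,i'}|\Gamma_{ii'}|$. Always $|\Gamma_{ii'}|\le Ch/r$, and by (a) at most $C\kappa$ rows of $\Gamma$ are nonzero.

Suppose that $\phi=\|u_i-u_{i'}\|\ge h/r$. The angle between these vectors is at most $2\pi/3$, so its sine is at least $\phi/2$. Hence there is a vector $e$ with $\langle u_i,e\rangle=4h$, $\langle u_{i'},e\rangle=0$, and $\|e\|\le8h/\phi\le8r$. Changing variables in each term of $\psi(\tau_i)$ gives

$$
\Gamma_{ii'}=r^{-d}\int_{|\tau_i(v)|\le1}\psi(\tau_{i'}(v))\sum_{a=0}^{d+1}(-1)^a\binom{d+1}a\chi(v+ae)\,dv .
$$

The finite difference is supported in $B(\bar v,Cr)$ and has size at most $C(\|e\|/r)^{d+1}$. Therefore

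$$
|\Gamma_{ii'}|\le C\,\frac hr\Big(\frac h{r\phi}\Big)^{d+1}. \tag{5}
$$

Next, fix a nonzero row $i$, and let $\bar v_i$ be the projection of $\bar v$ on the hyperplane $\tau_i=0$. Suppose that $\Gamma_{ii'}\ne0$ and $\|u_i-u_{i'}\|\le2^sh/r$, for an integer $s\ge0$. Some point within $Cr$ of $\bar v_i$ is then within $Ch$ of both hyperplanes. It follows that $|\langle u_{i'},\bar v_i\rangle-\beta_{i'}|\le C2^sh$. By the range bound, the number of such $i'$ is at most

$$
C\big(\kappa(2^sh/r)^d+\Lambda\big)=C(2^{sd}+\Lambda).
$$

Combining this with (5), we obtain

$$
\sum_{i,i'}|\Gamma_{ii'}|\le C\kappa\,\frac hr\sum_{s\ge0}(2^{sd}+\Lambda)2^{-s(d+1)}\le CS\Lambda .\qquad∎
$$

### 3) The random datasets

Use the coordinates $w=w_0+v/m$. For a permitted direction $u$ and $|\beta|\le m/8$, let $x(u,\beta)=u/(\langle u,w_0\rangle+\beta/m)$. This vector satisfies $1\le\|x\|\le8$ and

$$
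m(1-\langle x,w\rangle)=\|x\|(\beta-\langle u,v\rangle). \tag{6}
$$

We call the hyperplane $\langle u,v\rangle=\beta$ its *kink*.

For each level $t\ge1$, take the family from Lemma 3 and put $g_t=\lceil2\Lambda/\eta_t\rceil$. For each index $i$ of that level, define

$$
x_i^\pm=x(u_i,\beta_i\pm2h_t),\qquad L_i^\pm(v)=\|x_i^\pm\|\,(\beta_i\pm2h_t-\langle u_i,v\rangle)_+ .
$$

Draw independent integers $j_i\in\mathbb Z$ with $\mathbb P\{j_i=j\}\propto e^{-\eta_t|j|}$, and let $X_t$ be the vector of those at level $t$. Let $\bar j_i$ be $j_i$ truncated to $[-g_t,g_t]$. Owner $o_t$ receives $g_t+\bar j_i$ pairs $x_i^+$, followed by $g_t-\bar j_i$ pairs $x_i^-$.

Changing one $j_i$ by $1$ changes at most two records. The probability of any truncation at level $t$ is at most $k_te^{-\eta_tg_t}\le1/n$.

These levels use $m'\le CTm/\Lambda^2=o(m)$ pairs. All remaining pairs are *fillers*, initially equal to $w_0$. Draw $X_0$ independently and uniformly from $B(0,m/(100N))$. Shift all fillers of owner $o_0$ equally, so that their sum increases by $X_0$. Each filler moves by at most $1/25$.

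Where the fillers have positive loss, $m^2$ times (3) equals, up to a constant,

$$
G(v)=\tfrac12\|v\|^2+\langle m'w_0-X_0,v\rangle+\sum_{t=1}^T\ \sum_{i\text{ at level }t}\big[(g_t+\bar j_i)L_i^+(v)+(g_t-\bar j_i)L_i^-(v)\big].
$$

Let $G_t$ be $G$ with $\bar j_i$ replaced by $0$ at all levels above $t$, and let $v_t$ be its minimizer. Optimality gives $\|v_t\|\le\|X_0\|+9m'\le m/50$. Near such points, every filler has $1-\langle x,w\rangle>1/2$. Hence $w^*=w_0+v_T/m$.

Every realization satisfies Assumption 2. For $r\ge1/2$ the condition is trivial. For $r<1/2$, (6) and Lemma 3(a) bound the count for owner $\ell$ by $CT(\Lambda\nu nr+\Lambda^2/\epsilon_\ell)$, which is small enough.

We also need to know that each level moves the minimizer by much less than its slab width. We have $G_t-G_{t-1}=\sum_i\bar j_i(L_i^+-L_i^-)$, where $i$ ranges over level $t$. At any $v$, at most $CS_t$ indices have $|\tau_i(v)|\le2$, and each contributes a gradient of norm at most $Cg_t$. Every other index contributes at most $g_t\|x_i^+-x_i^-\|\le Cg_th_t/m$. Thus the difference is $Cg_tS_t$-Lipschitz, and strong convexity gives

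$$
\|v_t-v_{t-1}\|\le Cg_tS_t\le Ch_t/\Lambda^2. \tag{7}
$$

### 4) Thin sets

Call a closed set $A\subset\mathbb R^d$ *$t$-thin* if its open $\rho_t$-neighborhood $A^{\rho_t}$ occupies at most a fraction $1/\Lambda$ of every ball of radius $r_t$.

**Lemma 4.** *Let $G^*$ be the sum of $\frac12\|v\|^2$, a linear function, and the functions $L_i^\pm$ with coefficients in $[0,2g_s]$ at each level $s$. Let $\Phi(\xi)$ be the minimizer of $G^*(v)-\langle\xi,v\rangle$. If $A$ is $t$-thin, then the $\rho_t$-neighborhood of $\Phi^{-1}(A)$ occupies at most a fraction $2/\Lambda$ of every ball of radius $r_t$.*

*Proof.* The map $\Phi$ is $1$-Lipschitz, so the neighborhood is contained in $\Phi^{-1}(A^{\rho_t})$. Fix a ball $B(\xi,r_t)$ and put $\bar v=\Phi(\xi)$, so that $\xi\in\partial G^*(\bar v)$. By Lemma 3(a) and (4), the subgradients of the hinge terms vary on $B(\bar v,r_t)$ by a total of at most

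$$
E:=CT(\Lambda\nu r_t+\Lambda^2/\epsilon_1)\le r_t/(d\Lambda).
$$

Away from the kinks, $\nabla G^*$ therefore maps $B(\bar v,r_t-E)$ into $B(\xi,r_t)$. It is injective, with inverse $\Phi$, and it is a translation on each cell of the arrangement of kinks. Hence it preserves volume. The image of $B(\bar v,r_t-E)\setminus A^{\rho_t}$ avoids $\Phi^{-1}(A^{\rho_t})$ and fills at least a fraction $1-dE/r_t-1/\Lambda\ge1-2/\Lambda$ of the ball. ∎

### 5) The induction over rounds

Let $\Pi_t$ be the transcript after round $t$, with $\Pi_0$ the learner's coins. Let $Y_t$ consist of the variables $X_s$ and the private coins of all owners other than $o_t$. Let $\mathcal G_t$ be the $\sigma$-field generated by $\Pi_t$, $X_0,\dots,X_{t-1}$, and $Y_t$.

**Lemma 5.** *For $0\le t\le T$, every $t$-thin random set $A$ determined by $\mathcal G_t$ satisfies $\mathbb P\{v_t\in A\}\le C(t+1)/\Lambda$.*

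*Proof.* For $t=0$, we have $v_0=\Phi(X_0)$ for a deterministic map $\Phi$ as in Lemma 4. The variable $X_0$ is independent of $\mathcal G_0$ and is uniform on a ball of radius larger than $r_0$. Averaging Lemma 4 over the centers of balls of radius $r_0$ gives the claim.

Let $t\ge1$. Below, $i$ ranges over level $t$, and we omit the subscript $t$ from $\eta$, $h$, and $S$.

*Step 1: The posterior of level $t$.* Let $\mathcal F$ be generated by $\Pi_{t-1}$, the response of $o_t$ in round $t$, and those $X_s$ with $s<t$ that $o_t$ holds. Since $o_t\ne o_{t-1}$, we have $\mathcal F\subset\mathcal G_{t-1}$. Moreover, $\mathcal F$ and $Y_t$ together generate $\mathcal G_t$.

The inputs and coins of different owners remain independent given $\Pi_{t-1}$, because each response depends only on the earlier transcript and on one owner's input and coins. The further variables in $\mathcal F$ depend only on $\Pi_{t-1}$ and on the input and coins of $o_t$. Hence $X_t$ and $Y_t$ are independent given $\mathcal F$. The conditional law $\mu$ of $X_t$ given $\mathcal G_t$ is therefore determined by $\mathcal F$, and so by $\mathcal G_{t-1}$.

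The $\sigma$-field generated by $(\Pi_t,X_0,\dots,X_{t-1})$ lies between $\mathcal F$ and $\mathcal G_t$, so it yields the same conditional law $\mu$. Changing one coordinate of $X_t$ by $1$ changes its prior probability by a factor of at most $e^\eta$. By privacy, it changes the likelihood of $\Pi_t$ by a factor of at most $e^{2\eta}$. Writing $\mathbf e_i$ for the $i$th coordinate vector, Bayes' rule gives, almost surely and for all $j$ and $i$,

$$
U_i(j):=\frac{\mu(j-\mathbf e_i)}{\mu(j)}-1,\qquad|U_i(j)|\le e^{3\eta}-1\le20\eta .
$$

*Step 2: The previous minimizer avoids a bad set.* Define

$$
Z(v,j)=\sum_i\psi(\tau_i(v))\,U_i(j)\,x_i^+,\qquad Q(v)=\sum_j\mu(j)\|Z(v,j)\|^2 .
$$

By Lemma 3(c), the average of $Q$ over every ball of radius $r_{t-1}$ is at most $C_0\eta^2S\Lambda$, for a constant $C_0$. Let $A'$ be the set of points at distance at least $\rho_{t-1}$ from $\{Q\le C_0\eta^2S\Lambda^2\}$.

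By Markov's inequality, $A'$ is $(t-1)$-thin. By Step 1, it is determined by $\mathcal G_{t-1}$. The induction hypothesis thus bounds $\mathbb P\{v_{t-1}\in A'\}$.

Now condition on $\mathcal G_t$, which fixes $v_{t-1}$, $\mu$, and $A$. Suppose that $v_{t-1}\notin A'$. Choose $\bar v$ with

$$
\|\bar v-v_{t-1}\|<\rho_{t-1},\qquad Q(\bar v)\le C_0\eta^2S\Lambda^2. \tag{8}
$$

*Step 3: A formula for $v_t$.* Put

$$
I=\{i:\psi(\tau_i(\bar v))\ne0\},\qquad I_0=\{i:|\tau_i(\bar v)|\le1\},\qquad W(j)=\sum_{i\in I_0}j_ix_i^+ .
$$

Consider the open ball of radius $h$ around $\bar v$, which contains $v_t$ by (4), (7), and (8). On this ball, for $i\in I_0$, the function $L_i^+$ is affine with gradient $-x_i^+$, and $L_i^-$ vanishes. For $i\in I\setminus I_0$, both functions vanish.

Let $G^*$ be $G_t$ with $\bar j_i$ replaced by $0$ for $i\in I$, and define $\Phi$ as in Lemma 4. If no truncation occurs at level $t$, then $G_t=G^*-\langle W(X_t),\cdot\rangle+\text{const}$ on the ball. By convexity,

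$$
v_t=\Phi(W(X_t)). \tag{9}
$$

The map $\Phi$ depends on $X_t=j$ only through the coordinates outside $I$.

*Step 4: Summation by parts.* Mollify the indicator of the $\rho_t/2$-neighborhood of $\Phi^{-1}(A)$ at scale $\rho_t/4$. This gives a function $\varphi_j:\mathbb R^d\to[0,1]$ that equals $1$ on $\Phi^{-1}(A)$, vanishes outside its $\rho_t$-neighborhood, and satisfies $\|\nabla^2\varphi_j\|\le C/\rho_t^2$. It does not depend on the coordinates of $j$ in $I$. For $s\in\mathbb R^d$, put

$$
p(s)=\sum_j\mu(j)\,\varphi_j(W(j)+s).
$$

For $i\in I$, shifting the summation index by $\mathbf e_i$ gives

$$
\sum_j\mu(j)U_i(j)\varphi_j(W(j)+s)=\begin{cases}p(s+x_i^+)-p(s),&i\in I_0,\\0,&i\in I\setminus I_0.\end{cases}
$$

Multiplying by $\psi(\tau_i(\bar v))x_i^+$ and summing over $I$, we obtain

$$
\sum_{i\in I_0}x_i^+\big[p(s+x_i^+)-p(s)\big]=\sum_j\mu(j)\varphi_j(W(j)+s)\,Z(\bar v,j).
$$

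By (8), the right side has norm at most $C\eta\Lambda\sqrt S$. By Taylor's theorem and Lemma 3(a), the left side equals $\big(\sum_{i\in I_0}x_i^+x_i^{+\top}\big)\nabla p(s)+O(S/\rho_t^2)$. By Lemma 3(b), this matrix is at least $cS\,\mathrm{Id}$. Therefore, for every $s$,

$$
\|\nabla p(s)\|\le C\Big(\frac{\eta\Lambda}{\sqrt S}+\frac1{\rho_t^2}\Big)=\frac{2C}{\Lambda r_t}.
$$

Lemma 4, applied for each $j$, shows that the average of $p$ over $B(0,r_t)$ is at most $2/\Lambda$. Hence $p(0)\le C/\Lambda$. Using (9) and removing the conditioning,

$$
\mathbb P\{v_t\in A\}\le\mathbb P\{v_{t-1}\in A'\}+C/\Lambda+1/n .
$$

The constant does not depend on $t$, which completes the induction. ∎

### 6) Conclusion

Let $\hat w$ be the first $d$ coordinates of $\hat\theta$, and put $\hat v=m(\hat w-w_0)$. The ball $B(\hat v,r_T/\Lambda)$ is determined by $\Pi_T$. It is $T$-thin, because $\rho_T\le r_T/\Lambda$ and $(2/\Lambda)^d\le1/\Lambda$. By Lemma 5 and $T\le\log_2\Lambda$, it contains $v_T$ with probability at most $1/2$. Thus

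$$
\mathbb E\|\hat\theta-\theta^*\|^2\ge\frac{r_T^2}{2m^2\Lambda^2}\ge\Lambda^{-16}\Big(\frac{K_T}n\Big)^2 .
$$

This is an average over datasets satisfying Assumption 2, so the bound holds for at least one of them. ∎

## Appendix C: Proof of Theorem 3

Let $F=\frac n2\|\theta\|^2+\sum_\ell F_\ell$, with minimizer $\theta^\circ$. Both $\theta^\circ$ and $\theta^*$ have norm at most $\sqrt2$. On $B(0,2)$, we have $|F/n-f|\le Cn^{-3}$, so $\|\theta^\circ-\theta^*\|\le Cn^{-3/2}$.

We use the following comparison. Suppose that $\theta'$ minimizes $F'$ over a convex set containing $\theta^\circ$, and that $F'-F$ is $E$-Lipschitz there. Then $\frac n2\|\theta'-\theta^\circ\|^2\le F(\theta')-F(\theta^\circ)\le E\|\theta'-\theta^\circ\|$, so

$$
\|\theta'-\theta^\circ\|\le2E/n,\qquad F(\theta')-F(\theta^\circ)\le2E^2/n. \tag{10}
$$

First suppose that $T\le\lceil\log_2\Lambda\rceil$. We claim that, outside an event of probability $n^{-3}$, every $B_{\ell,t}$ contains $\theta^\circ$ and $\tilde F_{\ell,t}-F_\ell$ is $E_{\ell,t}$-Lipschitz on it. This holds for $t=0$. Assume that it holds for $t-1$.

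In Step 1 of round $t$, the noise has norm at most $CT\Lambda/(n\epsilon_\ell)\le\Lambda^2/(n\epsilon_\ell)$, except with probability $n^{-10}$. By (2) and (10), $\theta^\circ\in B_{\ell,t}$.

Every crossing record therefore satisfies $|1-\langle z,\theta^*\rangle|\le19R_{\ell,t}$ before rounding. By Assumption 2, there are at most $20\Lambda^3nR_{\ell,t}$ such records. For $t=1$, this bound holds without the assumption, because $R_{\ell,1}\ge1$.

For a fixed label and a fixed $\theta$, the condition $\langle z,\theta\rangle<1$ defines a halfspace of inputs, possibly a trivial one. Lemma 2 and the Laplace tail bound thus give, except with probability $Cn^{-10}$, a gradient error of at most

$$
CT\Lambda^{3+3\gamma}\epsilon_\ell^{\gamma-1}(nR_{\ell,t})^\gamma\le E_{\ell,t}/2
$$

throughout the ball. So $F_\ell$ is a candidate in Step 4, and the gradient of the chosen surrogate is within $E_{\ell,t}$ of $\nabla F_\ell$. A union bound proves the claim.

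To solve (2), define

$$
K_{1,t}=n(n\epsilon_1)^{-a_t}(n\epsilon_2)^{-b_t},\qquad K_{\ell,t}=n(n\epsilon_2)^{-a_t}(n\epsilon_1)^{-b_t}\quad(\ell\ge2).
$$

Then $K_{1,t}=\epsilon_1^{\gamma-1}K_{2,t-1}^\gamma$ and $K_{2,t}=\epsilon_2^{\gamma-1}K_{1,t-1}^\gamma$. Also $K_{2,t}\le K_{1,t}$, since $a_t\ge b_t$. Using $\epsilon_\ell^{\gamma-1}\epsilon_1^{-\gamma}\le1/\epsilon_1$ and $C\Lambda^{6+14\gamma}\le\Lambda^{14}$, induction gives

$$
E_{\ell,t}\le\Lambda^{14}(1/\epsilon_1+K_{\ell,t}).
$$

By (10), the output has excess cost at most $C\Lambda^{28}(\epsilon_1^{-2}+K_{1,T}^2)/n^2\le\Lambda^C\Psi_T$. Rounding and the failure event add $O(n^{-3})$, because the output always lies in $B(0,2)$.

For larger $T$, the algorithm stops at $T_0=\lceil\log_2\Lambda\rceil$. At that point, $K_{1,T_0}\le\epsilon_1^{-1}(n\epsilon_1)^{\gamma^{T_0}}\le e/\epsilon_1$, so the same bound holds. ∎

## Appendix D: Proof of Theorem 4

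Keep the notation $F,\theta^\circ$, and first suppose that $T\le\lceil4\ln\Lambda\rceil$. Each $\Theta_t$ is nonempty, compact, and convex. We claim that, outside an event of probability $n^{-3}$,

$$
\theta^\circ\in\Theta_t\qquad\text{and}\qquad F-F(\theta^\circ)\le\Delta_t^2/n\ \text{ on }\Theta_t .
$$

This holds for $t=0$. Assume that it holds for $t-1$, and write $\Delta=\Delta_{t-1}$.

By strong convexity, $\Theta_{t-1}$ has diameter at most $3\Delta/n$. Thus $\omega_z\le27\Delta/n$ on this set, and the truncation in the tests has no effect.

Because $\bar\theta$ is the centroid of a convex set of dimension at most $d+1$, the point $\bar\theta-(\theta-\bar\theta)/(d+1)$ lies in $\Theta_{t-1}$ whenever $\theta$ does. The subgradient inequality at that point gives $-\langle\nabla F(\bar\theta),\theta-\bar\theta\rangle\le(d+1)\Delta^2/n$. Therefore

$$
\sum_{\text{records}}\omega_z(\theta)\le F(\theta)-F(\bar\theta)-\langle\nabla F(\bar\theta),\theta-\bar\theta\rangle\le(d+2)\Delta^2/n .
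$$

Every test consequently has true value at most $C\Delta$.

Apply Lemma 1, with $\alpha\le CT\Lambda^2/\epsilon_1\le\Lambda^3/\epsilon_1\le\Delta$. The noise in each $\tilde g_\ell$ has norm at most $\Lambda^3/\epsilon_1$, except with probability $n^{-10}$. Passing from the net to all of $\Theta_{t-1}$ costs $O(n^{-2})$, because $\omega_z$ is $9$-Lipschitz and $\|q_\ell\|_1\le4n|\mathcal U|$. Hence, up to an additive constant, $\tilde F$ approximates $F$ on $\Theta_{t-1}$ within

$$
\frac{C\Delta}n\sqrt{\frac{\Lambda^3\Delta}{\epsilon_1}}\ \le\ \frac{\Delta^{3/2}\Lambda^2}{4n\sqrt{\epsilon_1}}\ =\ \frac{\Delta_t^2}{4n}.
$$

The definition of $\Theta_t$ now gives both parts of the claim. The expected excess cost is thus at most $\Delta_T^2/n^2+O(n^{-3})$, as required.

For larger $T$, the algorithm stops at $T_0=\lceil4\ln\Lambda\rceil$. There, $(n\epsilon_1)^{(3/4)^{T_0}}\le e$, and the bound again follows. ∎
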